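# Learning All Prime Implicant Conditions From a One-Pass Sketch of the Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ribeiro and Inoue proved that LF1T with least specialization learns the complete prime normal logic program of a set of transitions over $n$ atoms, in any order. We show that it can need $(2-\varepsilon)^n$ intermediate rules in *every* order, even when the final program has $O(n)$ rules. We then give a randomized algorithm that avoids this growth. Given a bound $s\le 2^n$ on the number of prime rules per head, it reads each transition once, in any order, and uses $O(sn^6)$ bits. It outputs the same program with probability $1-O(2^{-n})$. Up to factors polynomial in $n$, this memory is optimal and the running time is $\min\{3^n,\ s2^n+s^3\}$. A second randomized algorithm stores the transitions and needs no bound in advance. Its expected time is exponentially below $3^n$ whenever there are at most $(\sqrt3-\varepsilon)^n$ prime rules.

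**Keywords:** Boolean networks, prime implicants, learning from interpretation transition, streaming algorithms, Inductive Logic Programming

## 1 Introduction

Learning from interpretation transition [10] builds a normal logic program (NLP) from the observed steps of a dynamical system. Ribeiro and Inoue [15] proved that LF1T with least specialization returns the *complete prime NLP*, which consists of all minimal rules consistent with the observations. Their algorithm reads the transitions one at a time, and its output does not depend on their order. For $n$ atoms they state memory $O(2^n)$ and time $O(n4^n)$, and they ask for good orderings of the input. That memory bound cannot hold in general, since one head can have $\Omega(3^n/n)$ prime rules [3].

This paper asks whether memory can be bounded by the size of the answer. We first show that no ordering achieves this for LF1T. We then strengthen the theorem of [15] with a randomized one-pass learner whose memory is linear in a given budget $s$, up to a polynomial in $n$. The learner succeeds with high probability if each head has at most $s$ prime rules. When all $2^n$ transitions are observed, it is enough that *some* program with $s$ rules per head realizes them, although the running time may then be larger. If the budget is too small, the learner, with high probability, either rejects or still answers correctly.

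The later algorithm GULA [14] extends least specialization to other semantics, and also maintains the minimal rules of the examples processed so far. The best worst-case bound we know for listing prime implicants is the $O(n3^n)$ bound of the Quine–McCluskey method, as implemented by Udovenko [17]. The consensus method [6] is output-sensitive. So are methods based on hypergraph dualization [7], which can be faster than ours when few transitions are observed. These three approaches keep the examples available. McKay, Murray and Williams [13] compress a truth table in one pass with small memory, but they read it in lexicographic order and use an oracle from the polynomial hierarchy.

It is folklore that a random hash of $O(sn)$ bits identifies a formula with $s$ terms. Decoding it by exhaustive search, however, takes time exponential in $s$. Our main contribution is a sketch that is decoded within the Quine–McCluskey time bound, up to polynomial factors, and in essentially the memory that it occupies. We borrow Occam's razor [2], boosting by majority [8], hashed counters [4], and level-by-level reconstruction from file synchronization [11]. Other borrowed tools are credited where they appear. The proofs are in the appendix.

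## 2 Background

A *state* is an interpretation over $n$ atoms, written as a word in $\{0,1\}^n$. A set $E$ of transitions $(I,J)$ contains at most one transition from each state. It is *complete* if it contains exactly one from each state. A rule body without complementary literals is a word $c\in\{0,1,*\}^n$. We identify it with the *subcube* of states that satisfy it.

**Definition 1 (Complete prime NLP).** *For an atom $A$, let*
$$Z_A=\{I \mid (I,J)\in E,\ A\notin J\},$$
*and let $f_A$ be $0$ on $Z_A$ and $1$ elsewhere. A subcube disjoint from $Z_A$ is an* **implicant**, *and a maximal one is* **prime**. *The* **complete prime NLP** *of $E$ consists of the rules $A\leftarrow c$, for all atoms $A$ and all primes $c$ of $f_A$.*

**Definition 2 (Sizes).** *$K(E)$ is the largest number of primes of any $f_A$. $\sigma(E)$ is the least $s$ such that every $f_A^{-1}(1)$ is a union of at most $s$ subcubes.*

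Thus $\sigma(E)\le\min\{K(E),2^n\}$. For complete $E$, $\sigma(E)$ is the least number of rules per head with which an NLP can realize $E$. It can be exponentially smaller than $K(E)$ [3].

Two subcubes have a *consensus* if there is exactly one position where one has $0$ and the other has $1$. The consensus has $*$ in that position and their intersection in the other positions. A consensus of implicants is an implicant.

For an implicant $c$, we obtain $\varphi(c)$ by trying positions $1,\dots,n$ in turn, writing $*$ whenever the result is still an implicant. Then $\varphi(c)$ is a prime containing $c$.

The notation $O^*$ hides factors polynomial in $n$, and logarithms are binary. Algorithms run on a random-access machine that can draw uniform random integers. Memory excludes the write-only output. The set $E$ is fixed independently of the random choices. A *one-pass* algorithm receives each transition exactly once and writes its output afterwards.

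## 3 Learning from 1-Step Transitions

After each transition, LF1T with least specialization holds the complete prime NLP of the transitions read so far [15]. Maintaining this program explicitly can be expensive however the input is arranged.

**Theorem 1 (No ordering is good).** *For each $\varepsilon\in(0,1)$ and infinitely many $n$, there is a complete set $E$ with two properties. Its complete prime NLP has $O_\varepsilon(n)$ rules. Every ordering of $E$ has a prefix whose complete prime NLP has at least $(2-\varepsilon)^n$ rules.*

The next theorem limits every one-pass learner. Its second part explains why we supply a budget.

**Theorem 2 (Memory lower bounds).**

1. *Let $1\le s\le 2^{n-2}$. A one-pass algorithm that is correct with probability at least $2/3$ on every complete $E$ with $K(E)\le s$ needs at least $sn\log(2^{n-1}/s)-1$ bits.*
2. *Suppose a one-pass algorithm is told nothing about $E$ and is correct with probability at least $2/3$ on every $E$. On some ordering of a complete $E$ with $K(E)=0$, it uses at least $2^n-3$ bits with probability at least $1/2$.*

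## 4 Learning Prime Implicant Conditions From a Sketch

Fix an integer budget $1\le s\le 2^n$ and a head $A$. Write $f=f_A$ and $Z=Z_A$, and set
$$j=\lfloor\log s\rfloor,\qquad L=3sn,\qquad R=6n+1,\qquad k=2nLR+4n .$$

### 4.1 Sums over Subcubes

Let $D(p)=p\log(3p)+(1-p)\log\frac{3(1-p)}2$. This function decreases strictly from $\log\frac32$ at $p=0$ to $0$ at $p=\frac13$.

**Theorem 3 (Subcube sums).** *Fix a rational $p\in(0,\frac13]$. Let $m\le n$ and $N\le 2^{O(n)}$.*

1. *Given $N$ subcubes of $\{0,1\}^m$, one can tabulate how many contain each point in time $O^*(2^{(1+D(p))m}+N2^{pm})$, using $O((2^m+N)n)$ bits.*
2. *A set $Y\subseteq\{0,1\}^m$ can be preprocessed in time $O^*(2^{(1+D(p))m})$ so that $|Y\cap c|$ is computed in time $O^*(2^{pm})$ for any subcube $c$.*

For $p=\frac13$, part 2 is a known programming-contest technique [12]. Our proof combines it with a covering code.

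A *block* is a set of $2^j$ states that share their first $n-j$ coordinates. Since $D(\frac15)<\frac15$, part 1 gives the following fact.

> **(B)** $O(n)$ unions of at most $L$ subcubes each can be evaluated on one block in time $O^*(s^{6/5})$. They can therefore be evaluated on all states, in lexicographic order, in time $O^*(2^ns^{1/5})$.

Note that $2^ns^{1/5}\le\min\{s2^n,3^n\}$.

### 4.2 Hypotheses

**Definition 3 (Hypothesis).** *A* **hypothesis** *is the majority vote of $R$ unions of at most $L$ subcubes each.*

There are at most $(3^n+1)^{LR}\le2^{2nLR}$ hypotheses, and each occupies $O(sn^3)$ bits.

**Theorem 4 (Fitting).** *Suppose a labelled set $S\subseteq\{0,1\}^n$ can be enumerated repeatedly, in lexicographic order, in time $O^*(2^ns^{1/5})$. There is a procedure* **Fit** *that returns a hypothesis in time $O^*(\min\{s2^n,3^n\})$, using $O(sn^4)$ additional bits. If the labels agree with a union of at most $s$ subcubes, then the hypothesis is correct on all of $S$ with probability $1-O(n2^{-3n})$.*

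### 4.3 The Sketch

Identify the states with $\mathrm{GF}(2^n)$, and choose a uniformly random polynomial $g$ of degree less than $k$. Let $S_i$ be the set of states $x$ for which the first $i$ bits of $g(x)$ are zero. Then
$$S_n\subseteq\dots\subseteq S_0=\{0,1\}^n .$$

Put $w=\lceil\log(512k)\rceil$. For $0\le i\le n$ and $1\le t\le4n+1$, choose a uniformly random linear map $h_{i,t}:\mathbb F_2^n\to\mathbb F_2^w$. Choose also a uniformly random $\gamma\in\mathrm{GF}(2^{4n})$. All these choices are independent.

**Definition 4 (Sketch).** *The* **sketch** *of $Z$ consists of the bits*
$$T_{i,t}[v]=|\{z\in Z\cap S_i\mid h_{i,t}(z)=v\}| \bmod 2$$
*and the* **fingerprint** *$\sum_{z\in Z}\gamma^{\langle z\rangle}$, where $\langle z\rangle$ is the integer written $z$ in binary.*

The sketch is a sum over $Z$, so it does not depend on the order of the transitions.

Decoding goes from $S_n$ to $S_0$. A hypothesis that is correct on $S_{i+1}$ makes few errors on $S_i$. The tables of level $i$ locate these errors. We then know $f$ on $S_i$ without storing that set, and **Fit** supplies the next hypothesis.

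**Theorem 5 (Reconstruction).** *The sketch can be computed in one pass in time $O^*(|E|+s)$. From it, a procedure* **Decode** *returns a hypothesis or rejects, in time $O^*(\min\{s2^n,3^n\})$. Both stages use $O(sn^5)$ bits. A hypothesis different from $f$ is returned with probability at most $2^{-3n}$. If $\sigma(E)\le s$, a hypothesis equal to $f$ is returned with probability $1-O(n^22^{-3n})$.*

## 5 Algorithm

Algorithm 1 sketches every head, decodes it, and lists its primes. For small budgets it tries Algorithm 2, which is the consensus method run in random batches. Otherwise it calls **Traverse**, a depth-first form of the Quine–McCluskey method described in Appendix A.6.

**Algorithm 1** Sketch-LF1T$(E,s)$: learn the complete prime NLP of $E$

```
INPUT: a stream E of transitions and a budget s
OUTPUT: the complete prime NLP of E, or "reject"

for each (I,J) in E and each atom A not in J do
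    add I to the sketch of A
for each atom A do
    H_A := Decode(sketch of A); if Decode rejects, reject
for each atom A do
    if s <= 3^(n/3) and Close(H_A) returns a list P then
        output A <- c for each c in P
    else
        output A <- c for each c listed by Traverse(H_A)
```

In Algorithm 2, an *item* is a state or a pair of subcubes having a consensus. Its *cube* is that state or that consensus. An item is *open* if its cube lies in no member of the current list $P$.

**Algorithm 2** Close$(H)$: list the primes of $H$, or fail

```
P := empty set
for d = 0, ..., n do
    if d = 0, the items are the states x with H(x) = 1
    if d > 0, the items are the pairs, taken from P as it is now,
              that have a consensus
    repeat 3n times
        if some item is open then
            draw 2s open items uniformly and independently
            add phi(c) to P for the cube c of each drawn item
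            if |P| > s then fail
    if some item is open then fail
return P
```

The following is our main result.

**Theorem 6 (Sketch-LF1T outputs the complete prime NLP).** *Let $1\le s\le2^n$, and let the transitions of $E$ be presented once each, in any order. Algorithm 1 uses $O(sn^6)$ bits and time $O^*(3^n+4^ns^{-4/5})$. With probability $1-O(2^{-n})$, the following all hold.*

1. *It rejects or outputs exactly the complete prime NLP of $E$.*
2. *If $\sigma(E)\le s$, it does not reject.*
3. *If $K(E)\le s$, it stops in time $O^*(\min\{3^n,\ s2^n+s^3\})$.*

The choice $s=2^n$ needs no assumption on $E$, and gives working memory $O^*(2^n)$ and time $O^*(3^n)$. When memory is plentiful, the same tools also reduce the time.

**Theorem 7 (Complexity with stored transitions).** *Fix a rational $p\in(0,\frac13]$, and write $K=K(E)$. There is an always-correct randomized algorithm that, without knowing $K$, outputs the complete prime NLP in expected time*
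$$O^*\big(2^{(1+D(p))n}+K^22^{pn}\big).$$
*For $p=\frac13$ this is $O^*(2^n)$ whenever $K\le2^{n/3}$. For every $\varepsilon\in(0,1)$ there are $p$ and $\delta>0$ for which it is $O((3-\delta)^n)$ whenever $K\le(\sqrt3-\varepsilon)^n$.*

## 6 Evaluation

Our evaluation is analytical, and we report no experiments. Table 1 compares the bounds.

| Algorithm | Memory | Time |
|---|---|---|
| LF1T [15], best order, inputs of Theorem 1 | at least $(2-\varepsilon)^n$ | at least $(2-\varepsilon)^n$ |
| DenseQMC [17] | $3^n$ | $3^n$ |
| Plain consensus with a stored truth table | $2^n+K$ | $K2^n+K^3$ |
| Theorem 6, given $s=K\le2^n$ | $K$ | $\min\{3^n,\ K2^n+K^3\}$ |
| Theorem 7, $p=\frac13$ | $2^n+K$ | $2^n+K^22^{n/3}$ |

**Table 1.** Bounds for $K=K(E)\ge1$, omitting factors polynomial in $n$. The last two algorithms are randomized.

Consider a complete $E$ with a known polynomial bound on $K$. Theorem 6 then gives memory polynomial in $\log|E|$, and time linear in $|E|$ up to logarithmic factors. This covers the inputs of Theorem 1, on which LF1T needs exponential memory in every order.

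## 7 Conclusion and Future Work

Given a valid budget, the complete prime NLP can be learned in one pass, with high probability, in memory that is optimal up to a polynomial in $n$. Reordering the input of LF1T cannot achieve this.

For $s\le2^{n/2}$, a gap remains between $\Omega(sn^2)$ and $O(sn^6)$ bits. We also leave open whether the learner can be made deterministic, and whether time $O^*(3^n)$ is possible in the same memory under the weaker condition $\sigma(E)\le s$.

## A Appendix

### A.1 Proof of Theorem 1

Some programs of linear size force exponential growth in every order.

*Proof.* Let $m=2r$. A random $r\times r$ matrix over $\mathbb F_2$ is invertible with probability greater than $1/4$. Hence some $r\times m$ matrix has at least
$$N=\frac14\binom mr\ge\frac{2^m}{4(m+1)}$$
invertible $r\times r$ submatrices. Let $C$ be its row space. Call the column sets of these submatrices *information sets*. The projection of $C$ onto an information set is a bijection.

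Let $m$ divide $n$. Define a complete $E$ by $Z_A=C^{n/m}$ for one atom $A$, with all other atoms always true in the next state. A subcube avoids $Z_A$ exactly when one of its $n/m$ factors avoids $C$. Each prime therefore has literals in only one factor. The complete prime NLP has at most $3^mn/m+n$ rules.

Fix an ordering, and let $z$ be the last state of $Z_A$ to appear. Just before $z$ appears, the negative states for $A$ are $Z_A\setminus\{z\}$. Choose an information set in each factor, and fix those coordinates as in $z$. This subcube meets $Z_A$ only in $z$. Freeing any fixed coordinate adds another point of $Z_A$. The subcube is therefore prime for this prefix.

We obtain at least $N^{n/m}$ distinct primes, which is at least $(2-\varepsilon)^n$ for large enough $m$. □

### A.2 Proof of Theorem 2

Memory must grow with the budget, and some advance information is necessary.

*Proof.* **Part 1.** For each atom choose $s$ states of even weight, and make the atom true after exactly those states. No two of them are adjacent, so they are its primes. This gives
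$$\binom{2^{n-1}}s^{n}\ge(2^{n-1}/s)^{sn}$$
inputs with $K(E)=s$ and distinct outputs. Some fixing of the random choices succeeds on at least two thirds of them. These inputs must leave distinct memory contents, which gives the bound.

**Part 2.** For $X\subseteq\{0,1\}^n$, let $E_X=\{(I,\emptyset)\mid I\in X\}$, presented in lexicographic order. Its complete prime NLP determines $X$. For fixed random choices, memory contents shorter than $2^n-3$ bits can give the right answer for at most one eighth of all $X$.

So for some $X$, the memory after reading $E_X$ has at least $2^n-3$ bits with probability at least $\frac23-\frac18>\frac12$. Continue that stream with all remaining transitions $(I,\emptyset)$. The resulting complete set has no prime rule. □

### A.3 Proof of Theorem 3

Subcube sums can be computed through a small family of bases.

*Proof.* We first construct a set $\mathcal R\subseteq\{0,1,*\}^m$ of size $O^*(2^{D(p)m})$. Each word $c$ will have an $r(c)\in\mathcal R$, found in time $O^*(1)$, that has the same symbol as $c$ in at most $pm$ positions.

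Split the positions into four parts of length at most $\lceil m/4\rceil$. For a nonempty part of length $\ell$, put $a=\lfloor p\ell\rfloor$. The fraction of words that agree with a given word in exactly $a$ positions is
$$\eta=\binom\ell a\frac{2^{\ell-a}}{3^\ell}\ge\frac{2^{-\ell D(a/\ell)}}{\ell+1}\ge\frac{2^{-\ell D(p)}}{\mathrm{poly}(\ell)} .$$

By averaging, greedy set cover finds $O(\ell/\eta)$ words such that every word agrees with one of them in at most $a$ positions. If coverage counts are maintained, this takes time $O^*(9^\ell)=O^*(2^m)$ and $O(3^\ell)$ table entries. Store a covering word for each of the $3^\ell$ words. Let $\mathcal R$ be the product of the four covers.

For $r\in\mathcal R$, let $\mathcal B_r$ consist of the $2^m$ words that differ from $r$ in every position. On one coordinate, the indicator functions satisfy $\chi_*=\chi_0+\chi_1$, so each is a signed sum of the other two. Expanding at the positions where $c$ agrees with $r(c)$ writes $\chi_c$ as a signed sum of at most $2^{pm}$ indicators from $\mathcal B_{r(c)}$.

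The incidence matrix of $\mathcal B_r$ against the points is a Kronecker product of $2\times2$ matrices. It and its transpose can be applied one coordinate at a time, with $O(m2^m)$ additions (Yates's method).

For part 1, sort the subcubes by $r(c)$. For each $r$ in turn, accumulate their coefficients on $\mathcal B_r$, convert to values at points, and add these to the result. The same workspace serves every $r$.

For part 2, store $|Y\cap b|$ for all $r\in\mathcal R$ and $b\in\mathcal B_r$. Answer a query by its signed sum. □

### A.4 Proof of Theorem 4

A hypothesis can be fitted to a set that is enumerated but not stored.

*Proof.* Put $M=6nL+9n=O(sn^2)$.

**Step 1: covering a stored sample.** Suppose at most $M$ distinct labelled points agree with a union of at most $s$ subcubes. We find a consistent union of at most $L$ subcubes, with failure probability at most $2^{-3n}$.

Give score $1$ to each uncovered positive point, $0$ to each covered one, and $-(M+1)$ to each negative point. The score of a subcube is the sum of the scores of its sample points. A subcube of positive score contains no negative point. Let $u\le2^n$ be the current number of uncovered positive points.

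*Case 1: $s\le(3/2)^n$.* Repeat up to $L$ times: draw a uniformly random uncovered positive point $x$, and select a subcube of maximum score among those containing $x$.

Partition the uncovered points among the $s$ unknown subcubes, with part sizes $u_1,\dots,u_s$. If $x$ lies in part $i$, the selected score is at least $u_i\ge1$. The expected gain is therefore at least $\sum_i u_i^2/u\ge u/s$. After $L$ steps, the expected value of $u$ is at most $2^ne^{-3n}\le2^{-3n}$.

To make one selection, let $\delta(y)$ be the set of positions where $y$ differs from $x$. The subcube through $x$ with free positions $F$ contains $y$ exactly when $\delta(y)\subseteq F$.

Fix the part of $F$ in the first $n-j$ positions. Filter the sample accordingly, and total the scores by the remaining part of $\delta(y)$. Yates's method then gives the sums over all $2^j$ choices for the rest of $F$. This takes time $O^*(s)$ for each of the $2^{n-j}$ fixings. All selections together take time $O^*(s2^n)$.

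*Case 2: $s>(3/2)^n$.* We use greedy covering with decreasing thresholds, as in [5]. For $\theta=2^n,2^{n-1},\dots,1$, visit all subcubes, and select each one whose current score is at least $\theta$.

Scores never increase, so after a phase they are all below its threshold. Hence each selection has at least half the current maximum score, which is itself at least $u/s$. There are thus at most $2sn\ln2+1\le L$ selections. After the last phase, $u=0$.

To visit the subcubes, take each of the $3^{n-j}$ words on the first $n-j$ positions. Put the matching sample points in $2^j$ buckets, according to their last $j$ coordinates. For each bucket record its total score and its uncovered positive points. This costs $O^*(s)=O^*(3^j)$.

Now choose the remaining symbols depth first. Choosing $0$ or $1$ keeps one half of the current table, and choosing $*$ adds the two halves. The work is
$$O^*\Big(\sum_{d\le j}3^d2^{j-d}\Big)=O^*(3^j),$$
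and the stack holds $O(2^j)$ entries.

Inside a selected subcube all scores are nonnegative. Following positive entries back through the stack therefore finds its uncovered points, at cost $O^*(1)$ each. Covering one of them changes one entry in each table. Each point is covered only once, so the total time is $O^*(3^n)$.

In both cases we stop after $L$ selections. The resource bounds then hold for arbitrary labels.

**Step 2: boosting.** If $S$ is empty, return any hypothesis. Otherwise construct unions $U_1,\dots,U_R$ as follows. In round $t$, give $x\in S$ weight $2^e$, where $e$ is the number of earlier unions that are wrong on $x$. Draw $M$ independent points with probabilities proportional to these weights. Apply Step 1 to obtain $U_t$.

Two enumerations of $S$ suffice for sampling. The first computes the total weight $W$. We then draw and sort $M$ integers in $[1,W]$, and the second enumeration retrieves the corresponding points. The weights are recomputed using (B).

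There are at most $2^{2nL}$ unions of at most $L$ subcubes. One whose errors carry more than a quarter of the weight is consistent with the sample with probability at most
$$(3/4)^M\le2^{-M/3}=2^{-2nL-3n}.$$
So, with probability $1-O(n2^{-3n})$, every $U_t$ errs on at most a quarter of the weight of its round.

The final total weight is then at most $2^n(5/4)^{6n+1}$, which is less than $2^{3n+1}$ because $(5/4)^6<4$. A point misclassified by the majority would alone have weight at least $2^{3n+1}$. The majority is therefore correct on $S$.

We store only the unions, one sample, and $O(n)$ tables of $O(s)$ integers with $O(n)$ bits each. This fits in $O(sn^4)$ bits. □

### A.5 Proof of Theorem 5

The function $f$ can be recovered from its sketch.

*Proof.* We use three published facts.

- The field $\mathrm{GF}(2^m)$ can be constructed in time polynomial in $m$ [16].
- A polynomial of degree less than $k$ can be evaluated at $k$ points with $k\,\mathrm{polylog}\,k$ field operations, storing $O(k\log k)$ field elements [9, Chapters 8 and 10].
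- Let $k\ge4$ be even, and let $X$ be a sum of $k$-wise independent variables in $[0,1]$, with mean $\mu$. Then for $a>0$, by [1],
$$\Pr(|X-\mu|\ge a)\le8\left(\frac{k\mu+k^2}{a^2}\right)^{k/2}.\tag{1}$$

**Step 1: reading.** The sketch has $O(n^2)$ tables of $O(k)=O(sn^3)$ bits. Buffer $s$ transitions at a time, evaluate $g$ on their initial states, and update the tables and the fingerprint. Since $\log k=O(n)$, this takes time $O^*(|E|+s)$ and $O(sn^5)$ bits, including the random choices.

**Step 2: decoding.** Start with any fixed hypothesis $H_{n+1}$. For $i=n,\dots,0$, do the following.

Compute the level-$i$ tables of the set $H_{i+1}^{-1}(0)$. Add them modulo 2 to the stored tables, obtaining $T'_{i,t}$. Label each $x\in S_i$ by
$$H_{i+1}(x)\oplus\operatorname{majority}_t\,T'_{i,t}[h_{i,t}(x)].\tag{2}$$
Let $H_i$ be the result of **Fit** on this labelled set.

Finally, return $H_0$ if the fingerprint of $H_0^{-1}(0)$ equals the stored one. Otherwise reject.

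Evaluating $g$ and $H_{i+1}$ block by block enumerates the labelled set in time $O^*(2^ns^{1/5})$. Theorem 4 now gives the time and memory bounds.

**Step 3: a hypothesis correct on one level makes few errors on the next.** We claim that, with probability $1-O(n2^{-4n})$, the following both hold:

- $|S_n|<k$;
- for every $i<n$, every hypothesis that agrees with $f$ on $S_{i+1}$ makes at most $32k$ errors on $S_i$.

The first statement holds unless $g$ is the zero polynomial, which has probability $2^{-nk}$.

For the second, fix $i$ and a hypothesis. Let $\Delta$ be its set of errors in $\{0,1\}^n$, and put $\mu=|\Delta|2^{-i}$. The values of $g$ are uniform and $k$-wise independent.

If $\mu\ge16k$, then $|\Delta\cap S_{i+1}|$ has mean at least $8k$. By (1), it is zero with probability at most $8(9/64)^{k/2}\le8\cdot2^{-k}$.

If $\mu<16k$, then (1) bounds the probability of $|\Delta\cap S_i|>32k$ by $8(17/256)^{k/2}\le8\cdot2^{-k}$.

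A union bound over $n$ levels and $2^{2nLR}$ hypotheses proves the claim, because $k=2nLR+4n$.

**Step 4: few errors are corrected.** The hypothesis $H_{i+1}$ is computed without using the maps of level $i$. Condition on $g$ and $H_{i+1}$, and suppose that the set $\Delta_i$ of errors on $S_i$ has size at most $32k$.

The entry $T'_{i,t}[v]$ is the parity of the number of elements of $\Delta_i$ mapped to $v$. For $x\in S_i$, the entry at $h_{i,t}(x)$ therefore tells whether $x\in\Delta_i$, unless another element of $\Delta_i$ collides with $x$. A collision has probability at most $32k/2^w\le1/16$, independently for each $t$.

The majority in (2) is thus wrong with probability at most
$$2^{4n+1}\,16^{-(4n+1)/2}=2^{-4n-1}.$$
With probability at least $1-2^{-3n}$, all labels on $S_i$ agree with $f$.

**Conclusion.** Suppose $\sigma(E)\le s$. By Steps 3 and 4, Theorem 4 and downward induction, $H_i$ agrees with $f$ on $S_i$ for all $i$, except with probability $O(n^22^{-3n})$. In particular $H_0=f$, and the fingerprints match.

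For any $E$, the hypothesis $H_0$ is independent of $\gamma$. If $H_0\ne f$, the fingerprints match only when $\gamma$ is a root of a nonzero polynomial of degree less than $2^n$. This has probability at most $2^{-3n}$. □

### A.6 Proof of Theorem 6

Algorithm 1 outputs the complete prime NLP within the stated bounds.

*Proof.* Apply Theorem 5 to all $n$ heads. Reading and decoding use $O(sn^6)$ bits and time $O^*(\min\{s2^n,3^n\})$. Except with probability $O(n^32^{-3n})$, every returned $H_A$ equals $f_A$, and no rejection occurs if $\sigma(E)\le s$. It remains to list the primes of a hypothesis $H$.

**Step 1: Traverse.** For a prefix $c\in\{0,1,*\}^d$, let $V_c$ be the table that gives, for each $y\in\{0,1\}^{n-d}$, the number of zeros of $H$ in $c\times\{y\}$. For each fixed position $i$ of $c$, let $c^i$ be $c$ with that position flipped. With $c$ we keep $V_c$ and all the tables $V_{c^i}$.

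For each prefix $c$ of length $n-j$, compute these tables directly by (B). A prefix with $a$ stars requires at most $(n+1)2^a$ block evaluations. The sum of $2^a$ over all such prefixes is $4^{n-j}$. The total time is
$$O^*(4^{n-j}s^{6/5})=O^*(4^ns^{-4/5}).$$

Extend each such prefix depth first. Every table of a child is one half, or the sum of the two halves, of a table of its parent. This includes the table for a newly fixed position, which is the other half of the parent's $V_c$. The extensions take time $O^*(3^{n-j}3^j)=O^*(3^n)$ and use $O(sn^2)$ bits.

At length $n$, output $c$ if $V_c=0$ and $V_{c^i}>0$ for every fixed position $i$. This is exactly the condition that $c$ be prime.

**Step 2: Close is correct when it returns.** Every member of $P$ is prime. We show that after stage $d$, every implicant with at most $d$ stars lies in a member of $P$. For $d=0$, this holds because no item is open.

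Let $c$ be an implicant with $d\ge1$ stars, one of them at position $i$. By induction, its two halves along $i$ lie in members $a$ and $b$ of the list as it was at the start of stage $d$. If either has $*$ at $i$, it contains $c$. Otherwise $a$ and $b$ conflict at $i$, and both contain $c$ in all other positions. Their consensus then exists and contains $c$. That item is not open at the end of the stage, so $c$ lies in a member of $P$.

After stage $n$, every prime lies in a member of $P$, and so equals that member.

**Step 3: the cost of Close.** The items are enumerated, not stored. Counting the open items and retrieving a sample takes two enumerations, and time $O^*(s2^n+s^3)$.

The $2s$ values of $\varphi$ are computed together in $n$ enumerations of the zeros of $H$. Enumeration $i$ tests each zero against the $2s$ proposed enlargements at position $i$. This takes time $O^*(s2^n)$.

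There are $O(n^2)$ rounds, so **Close** takes time $O^*(s2^n+s^3)$. Apart from evaluating $H$, it stores $O(s)$ subcubes and integers.

**Step 4: Close succeeds if $H$ has at most $s$ primes.** The list then never exceeds size $s$. In a given round, let $\pi_q$ be the fraction of open items whose cube is sent by $\varphi$ to the prime $q$. Drawing one of these items closes them all. The expected fraction left open is at most
$$\sum_q\pi_q(1-\pi_q)^{2s}\le s\cdot\frac1{2es}<\frac14 .$$
A stage has at most $4^n$ items. After $3n$ rounds, some item remains open with probability at most $4^{-2n}$. Over all stages and heads, the failure probability is $O(n^22^{-4n})$.

**Conclusion.** Steps 1 and 2 complete the proof of parts 1 and 2. **Close** is called only when $s\le3^{n/3}$, and then $s2^n+s^3=O(3^n)$. This gives the unconditional time bound.

For part 3, suppose $K(E)\le s$. If $s\le3^{n/3}$, Step 4 shows that, with high probability, **Traverse** is not called. The time is then $O^*(s2^n+s^3)$. If $s>3^{n/3}$, the minimum in part 3 is $3^n$. In that case $4^ns^{-4/5}\le3^n$, because $4^{15}<3^{19}$.

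The failure probabilities sum to $O(n^32^{-3n})=O(2^{-n})$. □

### A.7 Proof of Theorem 7

With stored transitions, the expected time is $O^*(2^{(1+D(p))n}+K^22^{pn})$.

*Proof.* Treat each head separately, skipping those with $f_A=0$. Preprocess $Z_A$ by part 2 of Theorem 3, both for $\frac13$ and for $p$. A value of $\varphi$ requires at most $n$ queries. Keep the list $P$ of known primes in a balanced search tree.

**Step 1: covering the true states.** Put $M=\lceil2^{2n/3}\rceil$. In each round, use part 1 of Theorem 3 with parameter $\frac13$ to list the true states not covered by $P$. If there are none, stop. Otherwise draw $M$ of them uniformly and independently, and add their images under $\varphi$ to $P$. A round takes time
$$O^*(2^n+K2^{n/3})=O^*\big(2^n(1+K/M)\big).$$

Group the uncovered states by their image under $\varphi$. The groups that each hold a fraction at least $1/(2K)$ together hold at least half of these states. A round therefore covers an expected fraction at least $\frac12(1-e^{-M/(2K)})$.

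The expected number of rounds is thus $O(n(1+K/M))$. The expected time is
$$O^*\big(2^n(1+K/M)^2\big)=O^*(2^n+K^2).$$

**Step 2: closing under consensus.** Process each pair from the growing list $P$ once. If it has a consensus $c$, add $\varphi(c)$ to $P$. There are at most $K^2$ pairs, so this takes time $O^*(K^22^{pn})$.

At the end, every true state and every consensus of two members of $P$ lies in a member of $P$. The induction in Step 2 of Appendix A.6 shows that $P$ contains all the primes.

The first consequence stated in the theorem follows from $D(\frac13)=0$. For the second, choose $p>0$ so small that $(\sqrt3-\varepsilon)^2\,2^p<3$, and note that $2^{1+D(p)}<3$. □
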